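# Minimax Resource-Adaptive Federated Learning with Mixed Heterogeneity: Effective Coverage and a Tight Mask Floor

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In resource-adaptive federated learning, each client trains a changing subset of the neuron regions of a global model. Wang et al. (KDD 2023) state the rate $O(1/\sqrt{\Gamma^*TQ})$ for this setting, where $\Gamma^*$ is the minimum coverage rate. Their bounds, however, keep non-vanishing terms in the data heterogeneity or the gradient variance, and they depend on the norms of the iterates. We give a new server aggregation rule, *RAW-Fed*, whose expected squared gradient norm is of order

$$\sqrt{\frac{L\Delta\sigma^2}{\Gamma_{\rm eff}TQ}}+\sqrt\kappa\,wL\Delta+\kappa w^2L^2\|\theta_0\|^2+O(1/Q).$$

Here $w$ is the relative submodel error. The *effective coverage* $\Gamma_{\rm eff}$ and the *mask amplification* $\kappa$ depend only on how often each client trains each region. Masks may be adaptive, and neither gradients nor data heterogeneity need be bounded. For every matrix of training frequencies we prove lower bounds against all randomized algorithms. They match the leading term up to a universal constant, and they match both mask terms when $w$ is below an explicit threshold.

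## KEYWORDS

Federated learning, Submodel training, Non-uniform training, Lower bounds

## 1 INTRODUCTION

Devices in cross-device federated learning often cannot afford to train a full model. Wang et al. [1] proposed a general paradigm for this situation. The model is divided into $K$ neuron regions. In each of $Q$ rounds, each of $N$ clients computes $T$ stochastic gradients on a submodel made of arbitrary regions. They analyze two algorithms, *RA-Fed* and *RAM-Fed*, in terms of $\Gamma^*$, the least number of clients that share a trained region in a round.

Their analysis leaves four issues open.

1. **Residual errors.** The *RA-Fed* bound controls only the regions being trained and keeps a term $N\delta^2/\Gamma^*$, where $\delta$ bounds data heterogeneity. The *RAM-Fed* bound assumes bounded gradients and keeps a term $N\sigma^2/\Gamma^*$.
2. **Non-uniform training.** The number $\Gamma^*$ does not record which clients neglect which regions.
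3. **Submodel error.** The mask term is proportional to $\frac1Q\sum_q\mathbb E\|\theta_q\|^2$, which is not controlled.
4. **Optimality.** No lower bound is given.

We address all four. Our contributions are as follows.

- We design *RAW-Fed*, which averages each client's reports on each region over a separate window and then extrapolates. Its guarantee is for the full gradient and has no heterogeneity or variance floor (Theorem 1).
- We identify the quantity $\Gamma_{\rm eff}$ that replaces $\Gamma^*$, and prove that no algorithm improves on it, even with arbitrary local steps (Theorem 2). Two systems with the same $\Gamma^*$ and the same maximum staleness can differ in $\Gamma_{\rm eff}$ by a factor of order $N^{3/2}$.
- We bound the mask floor using the initial data alone and prove a matching lower bound. Non-uniform training amplifies this floor even when $\Gamma^*=N$. In particular, Theorem 2 of [1] does not hold as printed (Remark 3).
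- We prove lower bounds for both $O(1/Q)$ terms. One matches up to a constant. The other matches up to the square root of a logarithm, under the restrictions stated in Theorem 2(c).

## 2 RELATED WORK

The closest work is [1]. Zhou et al. [2] treat time-varying masks with bounded gradients and every parameter covered in every round. Their bound depends on the iterate norms, as do those of FIARSE [3] and FedFIbOS [4]. Shulgin and Richtárik [5] exhibit an irreducible bias of subnetwork training on quadratics. Deng et al. [6] prove convergence to stationary points of a masked objective for random and rolling masks. FedPLT [7] freezes the untrained parameters and analyzes fixed masks under an alignment assumption.

A second line of work concerns clients that are slow or absent as a whole. MIFA [8] stores the latest updates and obtains a nonconvex rate governed by the mean client delay. Malenia SGD [9] and Ringleader ASGD [10] obtain this dependence without similarity assumptions, and it is optimal when only the average loss is assumed smooth [9]. These results do not distinguish regions within a client, which is our subject.

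We borrow several ideas. Storing updates at the server comes from [8, 1], and our extrapolation is that of optimistic gradient methods [11]. Client-specific windows have been studied for drifting data [12]. Our hard instances use the chains, random hidden directions and Bernoulli oracles of Carmon et al. [13] and Arjevani et al. [14]. The duality between windows and hard instances is in the spirit of Donoho [15].

## 3 PRELIMINARIES

We seek a stationary point of $F=\frac1N\sum_{n=1}^NF_n$, starting from $\theta_0$ with $F(\theta_0)-\inf F\le\Delta$. The letters $c,C$ denote positive universal constants, and $\asymp$ hides such constants.

**Definition 1 (Pairs and reports).** The coordinates are partitioned into $K$ regions, and a superscript $i$ denotes restriction to region $i$. A *pair* $e=(n,i)$ consists of a client and a region. In round $q$ the server sends $\theta_q$. Client $n$ has a mask $m_{q,n}$, which is a union of regions, and a submodel $\tilde\theta_{q,n}$. Its *report* $g_{q,n}$ is the average of $T$ masked stochastic gradients at $\tilde\theta_{q,n}$. Masks and submodels may depend on the whole past, but are chosen before the samples of the round are drawn.

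**Assumption 1 (Submodel error).** $\|\tilde\theta_{q,n}-\theta_q\|\le w\|\theta_q\|$.

In [1], $\tilde\theta_{q,n}=\mathcal C(\theta_q)\odot m_{q,n}$ for a compressor $\mathcal C$. Relative mask and compression errors $w_1,w_2$ then give $w^2=w_1^2+w_2^2$. Clients that freeze their untrained regions have $w=0$. Theorem 1 also covers errors bounded only in mean square.

**Assumption 2 (Training frequency).** Each pair $e$ is trained at least $\tau_e/P_e$ times in any $\tau_e$ consecutive rounds, where $1\le P_e\le\tau_e$ are powers of two.

Thus $P_e$ is an average period and $\tau_e$ bounds staleness. Rounding any such guarantee to powers of two increases $P_e$ by a factor of at most four. A region may be trained by nobody in a given round.

**Definition 2 (Coverage indicators).** Define two sets of $N\times K$ matrices:

$$\mathcal A=\Big\{\alpha\ge0:\ \sum_i\alpha_{n,i}^2\le1\ \ \forall n\Big\},\qquad \mathcal R=\Big\{0\le\rho\le1:\ \sum_i\frac{\rho_{n,i}}{P_{n,i}}\le1\ \ \forall n\Big\}.$$

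For a positive matrix $B$ of window lengths, put

$$H_\alpha(B)^2=\frac1{N^2}\sum_i\sum_{n,n'}\alpha_{n,i}\alpha_{n',i}\min\{B_{n,i},B_{n',i}\}^2,\qquad S_\rho(B)=\frac1{N^2}\sum_e\frac{\rho_eP_e}{B_e}.$$

Let $H=\max_{\alpha\in\mathcal A}H_\alpha$ and $S=\max_{\rho\in\mathcal R}S_\rho$. The *effective coverage*, *mask amplification* and *mixed staleness* are defined by

$$\frac1{\Gamma_{\rm eff}}=\inf_{B>0}H(B)S(B),\qquad \kappa=\max_{\rho\in\mathcal R}\sum_i\Big(\frac1N\sum_n\sqrt{\rho_{n,i}}\Big)^2,\qquad \bar\tau^2=\max_{\alpha\in\mathcal A}\sum_i\Big(\frac1N\sum_n\alpha_{n,i}\tau_{n,i}\Big)^2.$$

The matrix $\alpha$ describes how the change of a client's gradient is divided among regions. The matrix $\rho$ does the same for its error in each round. Longer windows increase the lag $H$ and decrease the noise $S$. Note that $\bar\tau\ge1$ and $1\le\kappa\le\min\{K,\max_eP_e\}$.

## 4 ALGORITHM DESIGN

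Let $R$ be the largest power of two with $2R\le Q$, and number the rounds $-R,\dots,R-1$. Windows are *admissible* if each $B_e$ is a power of two with $\tau_e\le B_e\le R/2$. The *cells* of pair $e$ are the intervals $[k\tau_e,(k+1)\tau_e)$, and its *blocks* are the intervals $[kB_e,(k+1)B_e)$.

> **Algorithm 1: RAW-Fed (resource-adaptive windows)**
>
> Set $\theta_q=\theta_0$ for $q\le0$. For $q=-R,\dots,R-1$:
>
> 1. Send $\theta_q$ and receive the reports.
> 2. For each pair $e=(n,i)$, *keep* the first $\tau_e/P_e$ reports on region $i$ in each cell. Let $\bar g_{e,k}$ be the average of those kept in block $k$.
> 3. If $q\ge0$, let $k(e)=\lfloor q/B_e\rfloor$ and set
> $$v_q^i=\frac1N\sum_{e=(n,i)}\big(2\bar g_{e,k(e)-1}-\bar g_{e,k(e)-2}\big),\qquad\theta_{q+1}=\theta_q-\gamma v_q.$$
>
> Output $\hat\theta$ chosen uniformly from $\theta_0,\dots,\theta_{R-1}$.

Every client has weight $1/N$ on every region, which removes the heterogeneity bias. The weight of a report is fixed before its noise is drawn, so adaptive masks cannot bias it. Extrapolation makes the lags of different window lengths almost orthogonal. Clients keep no state, and the server stores three vectors per pair.

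## 5 CONVERGENCE ANALYSIS

**Assumption 3 (Smoothness).** Every $\nabla F_n$ is $L$-Lipschitz.

**Assumption 4 (Bounded variance).** Given the past and the current masks and submodels, the masked stochastic gradients of a round are independent. Those of client $n$ have mean $m_{q,n}\odot\nabla F_n(\tilde\theta_{q,n})$ and variance at most $\sigma^2$.

### 5.1 Convergence analysis of RAW-Fed

For a sequence $z$, write $|z|^2=\sum_{q=0}^{R-1}\|z_q\|^2$.

**Lemma 1 (Deviation of the server direction).** Under Assumptions 1–4, admissible windows give

$$\mathbb E|v-\nabla F(\theta)|^2\le3\big(12H(B)+3\bar\tau\big)^2L^2\gamma^2\,\mathbb E|v|^2+\frac{30R\sigma^2S(B)}T+54R\kappa w^2L^2\,\mathbb E\max_q\|\theta_q\|^2.$$

**Theorem 1.** Let Assumptions 1–4 hold, let $B$ be admissible, and set $1/\gamma=L\big(36H(B)+9\bar\tau+18\sqrt\kappa\,wR\big)$. Then

$$\mathbb E\|\nabla F(\hat\theta)\|^2\le\frac{L\Delta(72H(B)+18\bar\tau)}R+\frac{30\sigma^2S(B)}T+36\sqrt\kappa\,wL\Delta+108\kappa w^2L^2\|\theta_0\|^2.$$

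If Assumption 1 is weakened to $\mathbb E\|\tilde\theta_{q,n}-\theta_q\|^2\le w^2\mathbb E\|\theta_q\|^2$, the same statement holds with $\kappa$ replaced by $\bar P=\frac1N\sum_n\max_iP_{n,i}$.

**Corollary 1.** If $Q\ge4\max_e\tau_e$, there are admissible windows for which

$$\mathbb E\|\nabla F(\hat\theta)\|^2\le C\left(\sqrt{\frac{L\Delta\sigma^2}{\Gamma_{\rm eff}TQ}}+\frac{\sigma^2S(\mathbf 1)}{TQ}+\frac{L\Delta\bar\tau}Q+\sqrt\kappa\,wL\Delta+\kappa w^2L^2\|\theta_0\|^2\right).\tag{1}$$

**Remark 1: Impact of staleness.** Staleness enters (1) only through an $O(1/Q)$ term.

The method also applies when, as in [1], one knows only a bound $\tau_{\rm rms}$ on the root mean square over rounds of the largest staleness. Hold the model fixed until every pair has reported, and count this as one merged round. Over a merged round of length $l$, the largest staleness sums to at least $l(l-1)/2$. Hence $\sum l^2\le Q(1+2\tau_{\rm rms})$, and by Cauchy–Schwarz at least $Q/(1+2\tau_{\rm rms})-1$ merged rounds are completed. A merged report has at most $K$ pieces, whose noises remain orthogonal. The proof of Theorem 1 then applies with $P=\tau=\mathbf 1$, and with $K\sigma^2,Kw^2$ in place of $\sigma^2,w^2$.

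### 5.2 Lower bounds

We now allow any randomized algorithm that knows the masks in advance. Each client may make $T$ oracle calls per round, at arbitrary points chosen from all earlier answers. Assumptions 1 and 4 apply to each call. A *broadcast* algorithm uses a single point in each round, as *RAW-Fed* does.

**Theorem 2.** Fix $N,K,T,P,\tau,L,\Delta,\sigma,w,\|\theta_0\|$ and $Q\ge\max_e\tau_e$. In each case below, every algorithm has an instance, in sufficiently large dimension, that satisfies Assumptions 1–4 and gives $\mathbb E\|\nabla F(\hat\theta)\|^2\ge c\min\{L\Delta,\mathcal E\}$.

- **(a)** $\mathcal E=\sqrt{L\Delta\sigma^2/(\Gamma_{\rm eff}TQ)}$.
- **(b)** $\mathcal E=\sigma^2S(\mathbf 1)/(TQ)$.
- **(c)** $\mathcal E=L\Delta\bar\tau/(\sqrt J\,Q)$, for broadcast algorithms when $P=\tau$. Here $J\le1+\log_2\max_e\tau_e$ is the number of distinct entries of $\tau$.
- **(d)** $\mathcal E=\sqrt\kappa\,wL\Delta+\kappa w^2L^2\|\theta_0\|^2$, when $w^2\min\{K,\max_eP_e\}\le1$.

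Returning $\theta_0$ achieves $2L\Delta$. So under the conditions of (c) and (d), and for $Q\ge4\max_e\tau_e$, the minimum of $L\Delta$ and the right side of (1) is the minimax error, apart from constants and the factor $\sqrt J$ in one term.

**Corollary 2.**

1. If all periods equal $p$, then $\Gamma_{\rm eff}\asymp N/(p\min\{K,p\})$ and $\kappa=\min\{K,p\}$.
2. Suppose that each of $r$ regions is trained with period $p$ by its own set of $b$ clients, that these sets are disjoint, and that all other periods are one. Then $\Gamma_{\rm eff}\asymp N/(1+pb^2r^{3/2}/N^2)$ and $\kappa\le2$.

**Remark 2: Impact of coverage.** Let every client cycle through the regions, one per round, with $\Gamma^*=N/K$. Then $\Gamma_{\rm eff}\asymp(\Gamma^*)^2/N$. This improves the tuned noise term in Theorem 1 of [1] by a factor $\sqrt{\Gamma^*}$. The corresponding variance appears in [2] for IID data. Here it is attained for arbitrary data and shown to be optimal.

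In part 2 with $b=1$, we have $\Gamma^*=N-1$ for every $r$. Yet for $p\asymp N^2$, the effective coverage has order $N$ if $r=1$ and order $N^{-1/2}$ if $r=N$.

For $b=1$, $r=N$ and $p\asymp\sqrt N$, the full speedup $\Gamma_{\rm eff}\asymp N$ survives. Treating each client as a whole, as in [8–10], would give only $N/p\asymp\sqrt N$.

**Remark 3: Impact of the submodel error.** Reports on different regions are computed at different submodels, so their errors accumulate. The factor $\kappa$ measures this effect. The proof of Theorem 2 in [1] gives all stored updates one common age and so misses it. Section A.3 gives a counterexample to that theorem using ordinary deletion masks.

**Remark 4: Impact of data heterogeneity.** Bound (1) does not involve $\delta$. Conversely, the instances for Theorem 2(a) have $\sup_\theta\|\nabla F_n-\nabla F\|\to0$ as $Q\to\infty$. Assuming a fixed heterogeneity bound $\delta>0$ therefore cannot improve the leading coefficient.

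All proofs are in the Supplement.

## 6 CONCLUSION

For every pattern of training frequencies, $\Gamma_{\rm eff}$ determines the optimal stochastic rate of resource-adaptive learning, and $\kappa$ determines the mask floor in the range of Theorem 2(d). One server rule attains both.

Some questions remain. The factor $\sqrt J$ is open, and the tuning uses $P,\tau$ and the problem constants. Our lower bounds are for Assumptions 1–4, which allow mask-dependent noise and arbitrary submodel errors. A particular pruning rule may have a smaller floor. We report no experiments.

## A SUPPLEMENT

We use the bound $\sum_{k\in\mathbb Z}2^{-|k|/2}<6$ and the identity

$$H_\alpha(B)^2=\sum_i\int_0^\infty2t\Big(\frac1N\sum_n\alpha_{n,i}\mathbf 1[B_{n,i}>t]\Big)^2dt.\tag{2}$$

### A.1 Part One: the upper bound

Write $(Da)_q=a_{q+1}-a_q$. On sequences indexed by $[0,R)$, let $E_h$ be averaging over dyadic intervals of length $2^h$. Put $W_h=E_h-E_{h+1}$ for $2^h<R$, and $W_h=E_h$ for $2^h=R$. These Haar projections are mutually orthogonal and sum to the identity.

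**Lemma 2.** Let $a_q$ be constant for $q\le0$, and let $\bar a_k$ be its mean on the $k$-th block of length $2^l\le R/2$. On block $k$ put $z_q=a_q-2\bar a_{k-1}+\bar a_{k-2}$. Then

$$|W_hz|\le2\cdot2^{-|h-l|/2}\,2^l|Da|.$$

*Proof.* Suppose $h<l$. Since $z-a$ is constant on blocks,

$$|W_hz|\le|(I-E_{h+1})a|\le2^{h+1}|Da|,$$

by Cauchy–Schwarz on each dyadic interval. This implies the claim.

Suppose $h\ge l$, and put $d_k=\bar a_k-\bar a_{k-1}$. Then $d_{-1}=0$ and

$$2^l\sum_k\|d_k\|^2\le\sum_{q=0}^{R-1}\|a_q-a_{q-2^l}\|^2\le4^l|Da|^2.$$

The mean of $z$ on block $k$ is $d_k-d_{k-1}$. Its mean on an interval of length $2^h$ made of blocks $k,\dots,k'$ is therefore $2^{l-h}(d_{k'}-d_{k-1})$. Hence

$$|W_hz|^2\le|E_hz|^2\le4\cdot2^{2l-h}\sum_k\|d_k\|^2\le4\cdot2^{3l-h}|Da|^2.\qquad∎$$

**Proof of Lemma 1.** For $e=(n,i)$, let $a_{e,q}=\nabla F_n^i(\theta_q)$. By smoothness, on every sample path there is $\alpha\in\mathcal A$ with $|Da_e|=\alpha_eL\gamma|v|$.

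Write a kept report as $a_{e,q}+b_{e,q}+\zeta_{e,q}$, where $b$ is the submodel bias and $\zeta$ is the sampling noise. By linearity, $v-\nabla F(\theta)$ splits into four parts.

*Lag.* This is the error that would result from using the exact block means of $a_e$. In region $i$, put

$$X_l=\frac{2^l}N\sum_{n:B_{n,i}=2^l}|Da_{n,i}|.$$

By Lemma 2 and Young's convolution inequality, the squared lag in this region is at most

$$\sum_h\Big(2\sum_l2^{-|h-l|/2}X_l\Big)^2\le144\sum_lX_l^2.$$

After summing over regions, $\sum X_l^2$ is $L^2\gamma^2|v|^2$ times the part of $H_\alpha(B)^2$ with equal windows. So the lag has norm at most $12H(B)L\gamma|v|$.

*Irregular timing.* For a cell $I$, let $z_I$ be the mean of $a_e$ over the kept rounds minus its mean over $I$. Then

$$\|z_I\|^2\le\tau_e\sum_{q\in I}\|(Da_e)_q\|^2.$$

The extrapolation coefficients have absolute sum three. By Jensen's inequality, pair $e$ thus contributes a sequence of squared norm at most $9\tau_e\sum_I\|z_I\|^2\le9\tau_e^2|Da_e|^2$. Averaging over clients and summing squares over regions gives norm at most $3\bar\tau L\gamma|v|$.

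*Noise.* Whether a report is kept is decided before its noise is drawn, so the kept noises are orthogonal in expectation. Each has weight $2P_e/B_e$ in at most $B_e$ rounds, and weight $-P_e/B_e$ in at most $B_e$ further rounds. Set

$$\rho_e=\frac{TP_e}{2R\sigma^2}\,\mathbb E\sum_{q\text{ kept}}\|\zeta_{e,q}\|^2.$$

Exactly $2R/P_e$ reports are kept, so $\rho_e\le1$. Each whole report has variance at most $\sigma^2/T$, so $\sum_i\rho_{n,i}/P_{n,i}\le1$. Thus $\rho\in\mathcal R$, and the expected squared norm of this part is at most

$$\frac1{N^2}\sum_e\frac{5P_e^2}{B_e}\cdot\frac{2R\sigma^2\rho_e}{TP_e}\le\frac{10R\sigma^2S(B)}T.$$

*Submodel bias.* By Jensen's inequality, pair $e$ contributes squared norm at most $9P_e\sum_{q\text{ kept}}\|b_{e,q}\|^2$. The bias of a whole report has norm at most $\beta=wL\max_q\|\theta_q\|$. As above, the matrix

$$\rho_e=\frac{P_e}{2R\beta^2}\sum_{q\text{ kept}}\|b_{e,q}\|^2$$

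lies in $\mathcal R$. The triangle inequality within each region bounds the squared norm of this part by $18R\kappa\beta^2$. If $\sigma$ or $\beta$ is zero, the corresponding part vanishes.

Under the mean-square assumption, use instead Jensen's inequality over clients and $P_{n,i}\le\max_{i'}P_{n,i'}$. The expected squared norm is then at most $9\bar Pw^2L^2\sum_q\mathbb E\|\theta_q\|^2\le18R\bar P\,\mathbb E\beta^2$.

Finally, add the first two parts and apply $|x+y+z|^2\le3(|x|^2+|y|^2+|z|^2)$. ∎

**Proof of Theorem 1.** All second moments are finite, by induction on $q$. Smoothness gives

$$F(\theta_{q+1})\le F(\theta_q)-\frac\gamma2\|\nabla F(\theta_q)\|^2-\frac\gamma2(1-L\gamma)\|v_q\|^2+\frac\gamma2\|v_q-\nabla F(\theta_q)\|^2.$$

Summing over $q$ and using $L\gamma\le1/9$,

$$\mathbb E|\nabla F(\theta)|^2\le\frac{2\Delta}\gamma-\frac89\mathbb E|v|^2+\mathbb E|v-\nabla F(\theta)|^2.$$

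Insert Lemma 1 and the bound $\max_q\|\theta_q\|^2\le2\|\theta_0\|^2+2R\gamma^2|v|^2$. The two resulting coefficients of $\mathbb E|v|^2$ are

$$3(12H(B)+3\bar\tau)^2L^2\gamma^2\le\tfrac13,\qquad108\kappa w^2L^2R^2\gamma^2\le\tfrac13.$$

Both are absorbed by the negative term. Dividing by $R$ completes the proof. ∎

**Proof of Corollary 1.** If $\sigma=0$, take $B=\tau$ and use $H(\tau)\le\bar\tau$, which follows from $\min\{a,b\}^2\le ab$.

Otherwise choose $B^\circ$ with $H(B^\circ)S(B^\circ)\le2/\Gamma_{\rm eff}$. This product is invariant under scaling, so we may assume

$$H(B^\circ)^2=\frac{\sigma^2Q}{L\Delta T\Gamma_{\rm eff}}.$$

Round each entry up to a power of two and clip it to $[\tau_e,R/2]$. Call the result $B$. Then $B_e\le\max\{2B_e^\circ,\tau_e\}$, so (2) and Minkowski's inequality give $H(B)\le2H(B^\circ)+\bar\tau$. Also $1/B_e\le1/B_e^\circ+2/R$, so $S(B)\le S(B^\circ)+2S(\mathbf 1)/R$. Apply Theorem 1 with $R>Q/4$. ∎

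### A.2 Part Two: Theorem 2(a)–(c)

In this part the oracle evaluates gradients exactly at the query point. After a translation we may take $\theta_0=0$. Rounds are numbered $1,\dots,Q$.

**Lemma 3.** For every $\rho\in\mathcal R$, there is a schedule that trains each pair $e$ in exactly one residue class modulo $P_e$, with $\sum_{i\text{ trained}}\rho_{n,i}\le2$ for every client and round.

*Proof.* Place each client's pairs in order of increasing period. When $e$ is placed, the existing load is $P_e$-periodic with mean at most one. Choose a residue of load at most one. ∎

Call $x$ *aligned* with a unit vector $u$ if $\langle u,x\rangle^2>\frac34\|x\|^2$.

**Lemma 4.** Let $u$ be uniform on the unit sphere of $\mathbb R^d$. Choose $k\le d$ points in turn, using independent randomness and the inner products of $u$ with the earlier points. The probability that some point is aligned with $u$ is at most $4k/(3d)$.

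*Proof.* Orthonormalize the points as they arrive, adding directions if necessary. Given the coordinates seen so far, the remainder of $u$ is rotation invariant in the orthogonal complement. So the $k$ observed coordinates have the law of $k$ fixed coordinates, and their squares have expected sum $k/d$. Alignment forces this sum above $3/4$. Apply Markov's inequality. ∎

#### The hard family

The construction has a chain of $M$ hidden vectors and a scalar $s$ that follows progress along the chain. A link opens only after enough hidden *keys* have been learned. Keys lie in different regions, are shared among clients, and change as $s$ advances.

Fix $\alpha\in\mathcal A$ and disjoint *groups* $G$ of pairs, each contained in one region. Give each group a length $\ell_G$, and put

$$a_G=\sum_{e\in G}\alpha_e,\qquad\eta_G=\frac{\ell_Ga_G}N,\qquad\beta_e=\ell_G\alpha_e,\qquad r_e=\beta_e+\eta_G\quad(e\in G).$$

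Assume $\sum_G\eta_G^2=4$. By Jensen's inequality,

$$\sum_G(a_G/N)^2\le\sum_i\Big(\frac1N\sum_n\alpha_{n,i}\Big)^2\le1.\tag{3}$$

Discard groups with $\ell_G<1$ or $a_G=0$. By (3), the remaining groups have $3\le\sum_G\eta_G^2\le4$.

Fix the following smooth functions with bounded derivatives.

- $\psi$ is nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
- $\omega(t)=\psi(2+t)\psi(2-t)$ and $\varphi_j(t)=\psi(t-j+1)-\psi(t-j)$.
- $\chi$ is odd, with $\chi(t)=t$ on $[-2,2]$, $0\le\chi'\le1$ and $|\chi|\le3$.

Region 1 contains $s\in\mathbb R$ and $x_1,\dots,x_M\in\mathbb R^d$. The region of $G$ contains $y_{G,k}\in\mathbb R^d$ for $0\le k\le M/\ell_G$. Draw independent uniform unit vectors $u_j$ and $u_{G,k}$. The latter are the keys, and $u_{G,k}$ has *weight* $\eta_G^2$. Define the *proximities*

$$p_j=\psi(2-4\|x_j-u_j\|),\qquad p_{G,k}=\psi(2-4\|y_{G,k}/\eta_G-u_{G,k}\|),$$

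with $p_j=1$ for $j\le0$ and $p_j=0$ for $j>M$. A positive proximity implies alignment with the corresponding hidden vector.

Link $j$ uses key $\lfloor j/\ell_G\rfloor$ of each group. Put

$$z_j=\sum_G\eta_G^2\,p_{G,\lfloor j/\ell_G\rfloor},\qquad o_j=\omega(s-j)\psi(z_j-1),\qquad A_j=\psi(4o_jp_{j-1}+4p_{j+1}),$$

$$U=\int_0^s\Big(\frac12-\sum_{j\in\mathbb Z}p_j\varphi_j(t)\Big)dt.$$

With a universal constant $C_0$ chosen below, define

$$\begin{aligned}f_n={}&C_0U+\tfrac12\|x\|^2+\tfrac12\|y\|^2-\sum_{j=1}^MA_j\big(3+\chi(\langle u_j,x_j\rangle)\big)\\&-\sum_G\sum_{i:\,e=(n,i)\in G}\ \sum_k\omega(s/\ell_G-k)\,\beta_er_e\,\chi\big(\langle u_{G,k},y_{G,k}\rangle/r_e\big).\end{aligned}$$

Let $f=\frac1N\sum_nf_n$. We call the summands in the second line *key terms*. A key is *active* if $|s/\ell_G-k|<2$. Each group has at most four active keys.

**Step 1: each $f_n$ is $C$-smooth, and $f(0)-\inf f\le CM$.**

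The gradients and Hessians of $p_j$ and $z_j$ are bounded. For $z_j$, this holds because its summands use separate blocks and $\sum\eta_G^2\le4$. So each summand containing $A_j$ has bounded Hessian. It involves only three consecutive $x$-blocks, and it is locally independent of $(s,y)$ unless $|s-j|\le2$. The sum therefore has bounded Hessian.

The same is true of $U$. Its $xx$-Hessian is block diagonal, $0\le\int_0^s\varphi_j\le1$ for $j\ge1$, and at most two $\varphi_j(s)$ are nonzero.

For the key terms of client $n$:

- The $yy$-Hessian is block diagonal, with blocks of norm at most $C\beta_e/r_e\le C$.
- The $sy$-part has squared norm at most $C\sum_i\alpha_{n,i}^2\le C$.
- The $ss$-entry is at most $C\sum\alpha_e(\alpha_e+a_G/N)$ in absolute value, the sum being over the client's pairs. These lie in distinct groups, so Cauchy–Schwarz and (3) bound the sum by two.

For the gap, note that $f(0)\le0$ and $U\ge-(M+1)$, and that the $A_j$ terms total at least $-6M$. Each active key contributes at least $\frac12\|y_{G,k}\|^2-\eta_G\|y_{G,k}\|\ge-\eta_G^2/2$ to $f$.

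**Step 2: $\|\nabla f\|<1/4$ implies $p_M>0$.**

The function $f$ is nonincreasing in every proximity. Dropping subscripts, the gradient on a key block therefore has the form

$$\nabla_yf=y-\omega\vartheta\eta u+\lambda(y-\eta u).$$

Here $\vartheta\in[0,1]$, and $\vartheta=1$ if $\|y\|\le2\eta$. Also $\lambda\ge0$, and $\lambda=0$ if $\|y\|>2\eta$. Considering these two cases separately gives

$$\|y\|\le2\eta+\|\nabla_yf\|,\qquad\text{and}\qquad\omega=1,\ p<1\ \Longrightarrow\ \|\nabla_yf\|\ge\eta/4.\tag{4}$$

The same computation applies to $x_j$, with $\eta=1$ and $A_j$ in place of $\omega$.

Now assume $\|\nabla f\|<1/4$. Then $A_j=1$ implies $p_j=1$. By (4) and Cauchy–Schwarz,

$$|\partial_s(f-C_0U)|\le C+C\sum_{\text{active}}\eta_G\|y_{G,k}\|\le C_1,$$

where $C_1$ does not depend on $C_0$. Take $C_0=4C_1+1$, so that $|\partial_sU|<1/4$.

Choose an integer $j$ with $s\in[j-1,j]$. A convex combination of $p_{j-1}$ and $p_j$ then lies in $(1/4,3/4)$. Hence $1\le j\le M+1$, and $j=M+1$ gives $p_M>0$.

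Suppose $j\le M$. Every key of link $j$ has $\omega=1$. By (4), those with proximity below one have total weight below one. So $z_j\ge2$ and $o_j=1$. It follows that $p_{j-1}\ge1/4$ implies $p_j=1$. Also $p_j\ge1/4$ implies $p_{j-1}=1$, through $A_{j-1}$ or by convention. One of the two proximities is at least $1/4$, so both equal one. This is a contradiction.

**Step 3: the oracle and the information it gives.**

At each call, every trained pair $e$ in a group flips an independent coin with success probability $\pi_e$. The oracle returns the masked gradient, except that the $y$-gradient of the key terms of $e$ is multiplied by $1/\pi_e$ on success and by zero otherwise. This is unbiased, and pair $e$ adds variance at most $4\beta_e^2(1/\pi_e-1)$.

A success *discloses* the active keys of that group. The vector $u_j$ is disclosed once $u_1,\dots,u_{j-1}$ are disclosed and the disclosed keys of link $j$ have total weight above one. Treat the output as a final query. Call a query *lucky* if one of its blocks is aligned with its own, still undisclosed, hidden vector.

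At a query that is not lucky, all undisclosed proximities vanish. So does $A_j$ for every undisclosed $u_j$. These functions are nonnegative, so their gradients vanish too. The answer is therefore a fixed function of:

- the query and the coins;
- the inner products of the query blocks with their hidden vectors;
- the vectors disclosed by the end of the call.

Define a simulated run that always answers with this function. It agrees with the real run until the first lucky query.

In the simulated run, condition on all randomness except one hidden vector. Until that vector is disclosed, it is accessed only through inner products. By Lemma 4 and a union bound, a lucky query has probability at most $1/4$ when $d$ is large.

Let $Z_G$ count the keys of $G$ disclosed in the simulated run. Suppose that, for some $\nu>0$,

$$\mathbb EZ_G\le4\nu Q/\ell_G\quad\text{for all }G.\tag{5}$$

A key serves at most $2\ell_G$ links. Disclosing $u_M$ therefore requires $M<\sum_G2\ell_G\eta_G^2Z_G$, and the right side has mean at most $32\nu Q$. For $M=\lceil128\nu Q\rceil$, this has probability at most $1/4$. By Step 2, the real output has $\|\nabla f\|\ge1/4$ with probability at least $1/2$.

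**Step 4: scaling.**

Let $C_2$ be the smoothness constant from Step 1, and set

$$F_n(\theta)=\frac{C_2\epsilon^2}L\,f_n\Big(\frac{L\theta}{C_2\epsilon}\Big).$$

These functions are $L$-smooth, their average has gap at most $C\epsilon^2M/L$, and gradients are multiplied by $\epsilon$. By averaging we may fix the hidden vectors. Thus (5) yields an instance for which

$$\epsilon^2(1+\nu Q)\le cL\Delta\quad\Longrightarrow\quad F(0)-\inf F\le\Delta\ \text{ and }\ \mathbb E\|\nabla F(\hat\theta)\|^2\ge\epsilon^2/32.\tag{6}$$

#### Choosing the groups

**Lemma 5.** There are strictly positive $\alpha\in\mathcal A$ and $\rho\in\mathcal R$ such that, for all $B>0$,

$$\Phi(B):=H_\alpha(B)^2+S_\rho(B)\ge\tfrac18\Gamma_{\rm eff}^{-2/3}.$$

*Proof.* Let $B$ be random with finite support, and let $\tilde B$ be an entrywise median. Then

$$\mathbf 1[\tilde B_e>t]\le2\Pr(B_e>t),\qquad1/\tilde B_e\le2\,\mathbb E[1/B_e].$$

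By (2) and Jensen's inequality, $\Phi(\tilde B)\le4\,\mathbb E\Phi(B)$ for every $\alpha,\rho$. Therefore

$$4\max_{\alpha,\rho}\mathbb E\Phi(B)\ge H(\tilde B)^2+S(\tilde B)\ge\big(H(\tilde B)S(\tilde B)\big)^{2/3}\ge\Gamma_{\rm eff}^{-2/3}.$$

The quantity $\mathbb E\Phi(B)$ is affine in the law of $B$. It is continuous and concave in $((\alpha_e^2)_e,\rho)$, which ranges over a compact convex set. Under these conditions the minimax theorem [16] exchanges the maximum with the infimum over laws. This gives one pair $(\alpha,\rho)$ satisfying the claim with constant $1/4$. Averaging it, in these variables, with a strictly positive feasible point loses at most a factor two. ∎

**Proof of (a).** Assume $\sigma>0$. Take $\alpha,\rho$ from Lemma 5 and the schedule from Lemma 3. In each region, group the pairs according to

$$\rho_eP_e/\alpha_e\in[\mu_G,2\mu_G),$$

where $\mu_G$ is an integer power of two. Put $t_G=(\mu_G/a_G)^{1/3}$ and $X_G=a_Gt_G$, so that $\mu_G=X_Gt_G^2$. Set $\ell_G=\lambda t_G$, where $\lambda$ is chosen to make $\sum_G\eta_G^2=\lambda^2\sum_GX_G^2/N^2=4$.

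We first bound $\lambda$ by testing Lemma 5 with $B_e=t_G$ for $e\in G$. The noise part satisfies

$$\sum_{e\in G}\rho_eP_e/B_e\le2\mu_Ga_G/t_G=2X_G^2.$$

For groups in the same region with $\mu_G\le\mu_{G'}$,

$$a_Ga_{G'}\min\{t_G,t_{G'}\}^2\le X_GX_{G'}\frac{t_G}{t_{G'}}=X_G^{1/2}X_{G'}^{3/2}\sqrt{\frac{\mu_G}{\mu_{G'}}}\le(X_G^2+X_{G'}^2)\sqrt{\frac{\mu_G}{\mu_{G'}}}.$$

Summing the geometric series gives $\Phi(B)\le14\sum_GX_G^2/N^2=56/\lambda^2$. Hence $\lambda^3\le C\Gamma_{\rm eff}$.

Now set $\pi_e=\min\{1,8\epsilon^2\beta_e^2/(\rho_e\sigma^2)\}$. After scaling, pair $e$ adds variance at most $\rho_e\sigma^2/2$, so Assumption 4 holds by Lemma 3. Pair $e$ takes part in at most $2QT/P_e$ calls, and each success discloses at most four keys. Since $\sum_{e\in G}\alpha_e^2/(\rho_eP_e)\le a_G/\mu_G=t_G^{-3}$,

$$\mathbb EZ_G\le\frac{64QT\epsilon^2\ell_G^2}{\sigma^2t_G^3}=\frac{64QT\epsilon^2\lambda^3}{\sigma^2\ell_G}.$$

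So (5) holds with $\nu\le CT\epsilon^2\Gamma_{\rm eff}/\sigma^2$. Apply (6) with

$$\epsilon^2=c\min\Big\{L\Delta,\ \sqrt{L\Delta\sigma^2/(\Gamma_{\rm eff}TQ)}\Big\}.\qquad∎$$

The clients differ only in their key terms. The gradients of these terms are at most $\epsilon$ times a quantity independent of $Q$, which proves Remark 4.

**Proof of (b).** Let $\rho$ attain $S(\mathbf 1)$, and use the schedule of Lemma 3. Give each pair a scalar coordinate $t_e$ in its region and an independent random sign $\xi_e$. For $\mu\in(0,1]$, put

$$F_n=\frac L2\|\theta\|^2-\sum_i\xi_{n,i}\beta_{n,i}t_{n,i},\qquad\beta_e^2=\frac{\mu\rho_eP_e\sigma^2}{8TQ}.$$

The oracle reveals each trained linear term, divided by $\pi_e$, with probability $\pi_e=P_e/(4TQ)$. Its variance is at most $\sigma^2$.

Each sign remains unseen with probability at least $1/2$. Hence $\mathbb E\|\nabla F(\hat\theta)\|^2\ge V/2$, where

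$$V=\sum_e\beta_e^2/N^2=\frac{\mu\sigma^2S(\mathbf 1)}{8TQ}.$$

The initial gap is $V/(2L)$. Take the largest $\mu\le1$ for which this is at most $\Delta$. ∎

**Proof of (c).** Train pair $e$ in the rounds divisible by $\tau_e$, and take $\pi_e=1$. Let $\alpha$ attain $\bar\tau$. In each region, group the pairs by their common value $\tau_G$. Set $\ell_G=\nu\tau_G$, with $\nu$ chosen so that $\sum_G\eta_G^2=4$.

Each region has at most $J$ groups, so Cauchy–Schwarz gives $\nu\bar\tau\le2\sqrt J$. A broadcast algorithm queries group $G$ at no more than $Q/\tau_G$ points. Thus $Z_G\le4Q/\tau_G=4\nu Q/\ell_G$, which is (5). Apply (6). ∎

### A.3 Part Three: the mask floor and examples

**Proof of Theorem 2(d).** Assume $w>0$. Let $\rho$ attain $\kappa$, use the schedule of Lemma 3, and omit pairs with $\rho_e=0$ from the sums below. Put

$$\epsilon^2=\frac1{200}\min\Big\{\frac\Delta L,\ \frac{\sqrt\kappa\,w\Delta}L+\kappa w^2\|\theta_0\|^2\Big\},\qquad\Lambda=\|\theta_0\|+\frac\Delta{2L\epsilon},\qquad r_e=\epsilon\sqrt{\rho_e/\kappa}.$$

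Considering the larger of the two summands in $\epsilon^2$ shows that $\epsilon\le\sqrt\kappa\,w\Lambda/10$. The condition on $w$ then gives $\epsilon\le\Lambda/10$ and $\sum_ir_{n,i}^2\le\Lambda^2$. The vector with entries $\eta_i=\frac1N\sum_nr_{n,i}$ has norm $\epsilon$.

*The instance.* Region 1 contains a scalar $s$. Region $i$ contains $y_i\in\mathbb R^d$ and scalars $t_{n,i}$. Draw independent uniform unit vectors $u_i$, and define

$$\begin{aligned}f_n={}&\epsilon\sqrt{\epsilon^2+(s-\Lambda)^2}+\tfrac12\|y\|^2+3\sum_er_e^2\big(1-\cos(t_e/r_e)\big)\\&+\psi(4s/\Lambda-1)\sum_{i:\,e=(n,i)}r_e^2\cos^2(t_e/r_e)\sin\big(\langle u_i,y_i\rangle/r_e\big).\end{aligned}$$

Start from $s=\|\theta_0\|$, $y=0$, $t=0$.

The last sum has a bounded block-diagonal Hessian, gradient at most $C\Lambda$, and absolute value at most $\Lambda^2$. So $f_n$ is $C_3$-smooth for a universal $C_3\ge1$. The average over clients of the second line is at least $-\sum_i\eta_i\|y_i\|$. Hence $f=\frac1N\sum_nf_n$ has gap at most $\epsilon(\Lambda-\|\theta_0\|)+\epsilon^2/2\le\Delta/L$. We use $F_n=Lf_n/C_3$, without sampling noise.

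*The submodels.* If $s\le\Lambda/4$, leave the query unchanged. Otherwise, for each pair $e$ that the client is training, move $t_e$ to the nearest zero of $\cos(t_e/r_e)$. By Lemma 3, the displacement is at most

$$\frac\pi2\,\epsilon\sqrt{2/\kappa}\le\frac{w\Lambda}4\le w\|\theta\|.$$

In both cases, the coefficient of $u_i$ in every reported $y_i$-gradient is zero. The answers therefore depend on $u_i$ only through inner products. By Lemma 4, for large $d$, with probability at least $1/2$ no output block $y_i$ is aligned with $u_i$.

*Such an output is not stationary.* We have $\nabla_{y_i}f=y_i+h_iu_i$, where

$$h_i=\frac{\psi(4s/\Lambda-1)}N\sum_{n:\,e=(n,i)}r_e\cos^2(t_e/r_e)\cos(\langle u_i,y_i\rangle/r_e).$$

Non-alignment gives $\|\nabla_{y_i}f\|\ge\frac12\max\{\|y_i\|,|h_i|\}$. Thus $\|y\|$ and $\|h\|$ are at most $2\|\nabla f\|$. Direct differentiation also gives $|\partial_{t_e}f|\ge r_e|\sin(t_e/r_e)|$.

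If $s\le\Lambda/2$, then

$$|\partial_sf|\ge\epsilon/2-C\epsilon\|y\|/\Lambda\ge\epsilon/2-C\|\nabla f\|.$$

If $s>\Lambda/2$, the inequality $\cos^2a\cos b\ge1-|\sin a|-|b|$ gives

$$\eta_i\le|h_i|+\|y_i\|+\frac1N\sum_n|\partial_{t_{n,i}}f|,$$

and hence $\epsilon\le5\|\nabla f\|$.

In both cases $\|\nabla F\|\ge cL\epsilon$. Fixing the $u_i$ by averaging completes the proof. ∎

**Proof of Corollary 2.** Let $E$ be a set of pairs with periods at least $p$, lying in $r$ regions, with at most $k\le p$ pairs per client. Take $\alpha=k^{-1/2}$ and $\rho=1$ on $E$, and zero elsewhere. If $t$ is a median of $B$ on $E$, then

$$S(B)\ge\frac{|E|p}{2N^2t},\qquad H(B)\ge\frac{t|E|}{2N\sqrt{rk}},$$

where the second bound uses Cauchy–Schwarz over the $r$ regions. Therefore

$$\frac1{\Gamma_{\rm eff}}\ge\frac{|E|^2p}{4N^3\sqrt{rk}}.\tag{7}$$

Taking all pairs of one region shows that $1/\Gamma_{\rm eff}\ge1/(4N)$ always.

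For part 1, apply (7) to all pairs of $k=\min\{K,p\}$ regions. Conversely, $H(\mathbf 1)=1$ and $S(\mathbf 1)=kp/N$. The same $\rho$ attains $\kappa=k$.

For part 2, apply (7) to the $rb$ slow pairs, with $k=1$. Conversely, take $B_e=N/(b\sqrt r)$ on those pairs and $B_e=1$ elsewhere. The inequality $\min\{a,a'\}^2\le aa'$ and the triangle inequality give $H(B)\le2$. Also $S(B)\le1/N+pb^2r^{3/2}/N^3$. Finally, every $\rho\in\mathcal R$ has row sums at most two, so $\kappa\le2$. ∎

**The counterexample of Remark 3.** Take $T=1$, exact gradients and no compression. Give every client the loss

$$F(x,y)=k+\sum_{j=1}^k\psi(x_j)\sin y_j,$$

and let each scalar coordinate be a region. This loss is nonnegative and has bounded gradient, and its smoothness constant does not depend on $k$. Start *RAM-Fed* at $x=\mathbf 1$, $y=0$, with one full round. Afterwards all clients cycle together through $j=1,\dots,k$, deleting $x_j$ and every $y_{j'}$ with $j'\ne j$.

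Every report after the first round is zero. So $x$ never moves, and each $y_j$ moves by at most $\gamma k$ before its stored update is overwritten.

Let $\gamma=Q^{-1/2}$ and $Q\to\infty$. Then $\|\nabla F(\theta_q)\|^2\to k$ and $\|\theta_q\|^2\to k$, uniformly in $q$. The mask assumption of [1] holds with $w_1^2=2/k$. Moreover $\Gamma^*=N$, the staleness is at most $k$, and $\sigma,\delta,w_2$ may be taken arbitrarily small. The right side of Theorem 2 in [1] therefore has a limit bounded independently of $k$, while its left side tends to $k$. The inequality fails for large $k$. ∎
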